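\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Lc}{\mathcal{L}}

\begin{document}

\title{Dividends and Excess-of-Loss Reinsurance for Collaborating Business Lines beyond the Diffusion Approximation:\\ The Case of a Solvency Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an insurer with $n$ possibly dependent business lines that chooses dividends, per-claim reinsurance and costless capital transfers. Claims have a diffusion part and a compound Poisson part, and reinsurance is priced with the insurer's own loadings. We require that the amount retained from a jump never exceed the aggregate reserve and, when there is no diffusion part, that a profitability condition hold. For all claim distributions with finite mean (finite variance in the diffusion part), we prove that the value function is a concave classical solution of the HJB equation, and that excess-of-loss reinsurance with threshold and barrier dividends is optimal. The result of Boonen and Dela Vega is the case of two independent lines without jumps. Retention levels increase with the reserve up to the first dividend threshold. If all dividend rates are bounded and the jumps satisfy a tail condition met by exponential and Lomax claims, the retention levels then oscillate infinitely often. An example shows that excess-of-loss reinsurance can be strictly suboptimal without the solvency constraint.
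\end{abstract}

\noindent\textbf{Keywords}: optimal dividends, excess-of-loss reinsurance, collaborating lines, Cram\'er--Lundberg model, solvency constraint, HJB equations.

\section{Introduction}

Since \citet{definetti}, an insurance company has often been valued by the expected discounted dividends that it can pay before ruin. When the company can also buy reinsurance, what is known about its best policy depends strongly on the model for the claims.

Under a diffusion approximation the answer is simple. For one line, \citet{aht} obtain an excess-of-loss retention level that increases with the reserve, together with a dividend threshold or barrier. \citet{cyw} treat two dependent classes with a common reserve and transaction costs. Lines that keep separate reserves and may support each other are called \emph{collaborating}; see \citet{aam} and \citet{gsz}. \citet{bdz} add proportional reinsurance to the diffusion model with two such lines, and \citet{bdg} add model uncertainty.

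In the Cram\'er--Lundberg (CL) model much less structure is available. The value function is characterized as a viscosity solution \citep{am,ms}, and the optimal dividend rule is a band strategy \citep{am}. \citet{mz} extend this to several dependent lines and compute retention levels numerically. Even without reinsurance, optimality of a barrier calls for assumptions on the claim distribution \citep{loeffen}.

The work closest to ours is \citet{bd}. For two independent collaborating lines under the diffusion approximation, they prove that pure excess-of-loss reinsurance is optimal, that dividends follow thresholds or a barrier, and that the retention levels increase with the aggregate reserve. Their reduction to excess-of-loss treaties compares two moments, and their value function comes from ordinary differential equations. Neither step is available when claims are jumps. They list the CL model and dependence between the lines as open directions.

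We ask which of their conclusions hold when claims are allowed to be jumps. Our model has $n$ lines, arbitrary common shocks, a diffusion part and a compound Poisson part, either of which may be absent. As in \citet{bd}, reinsurance is cheap and transfers are free. We add a \emph{solvency constraint}: the insurer may not retain more of a jump than its aggregate reserve can pay. The constraint is empty without jumps, so their problem is a special case of ours. When there is no diffusion part we also assume that the business is sufficiently profitable (Assumption \ref{ass}). In this setting our contributions are the following.
\begin{enumerate}
\item The value function is a concave classical solution of the Hamilton--Jacobi--Bellman (HJB) equation. Excess-of-loss reinsurance is optimal among all treaties, and dividends follow thresholds and a barrier (Theorem \ref{thm:main}). Only moment conditions are placed on the claims. Each line may have a bounded or an unbounded dividend rate.
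\item All retention levels increase strictly up to the first dividend threshold, and hence up to the barrier when dividend rates are unbounded (Theorem \ref{thm:mono}). Without jumps, a single recursion solves the problem for $n$ lines and covers the five cases of \citet{bd} (Theorem \ref{thm:diff}).
\item With bounded dividend rates, global monotonicity of the retention levels is special to the diffusion approximation. Under a condition on the tail of the jumps, no retention level is monotone on any half-line, however rare the jumps are (Theorem \ref{thm:osc}).
\item The solvency constraint cannot be dropped. Without it, proportional reinsurance can beat every excess-of-loss strategy in the two-line CL model (Example \ref{ex:default}). We also bound the value that the constraint gives up (Theorem \ref{thm:ver}(iii)).
\end{enumerate}

Several ingredients are borrowed. That a concave objective leads to a deductible goes back to \citet{arrow}; a dynamic version is in \citet{my}. \citet{ks} obtain concavity and a barrier for general claims by excluding ruin through outside capital, whereas we exclude it through reinsurance. We pass to the limit in a monotone scheme as in \citet{bs}, and we compare a solution with its translates in the spirit of \citet{bn}.

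Section \ref{sec:model} sets up the model. Section \ref{sec:gain} identifies the best treaty and states a verification theorem. Sections \ref{sec:main} and \ref{sec:bdd} contain the main results, Section \ref{sec:ex} two examples, and Section \ref{sec:proof} the proofs. Section \ref{sec:concl} closes the paper, and Appendix \ref{app} proves the verification theorem.

\section{Model}\label{sec:model}

A loss event is a vector $y\in E:=\mathbb R_+^n\setminus\{0\}$, where $y_i$ is the claim of Line $i$. We write $|y|:=y_1+\dots+y_n$. Two finite measures $\mu$ and $\nu$ on $E$ give the intensities of the events, and
\[
\int|y|^2\,\dd\mu<\infty,\qquad \int|y|\,\dd\nu<\infty,\qquad \lambda:=\nu(E).
\]
The events governed by $\mu$ are replaced by their diffusion approximation. Those governed by $\nu$ arrive according to a Poisson random measure $N$ with intensity $\dd t\,\nu(\dd y)$. We call the lines \emph{independent} if both measures are carried by the coordinate axes.

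The safety loadings are ordered as $\kappa_1\ge\dots\ge\kappa_n>0$. It is useful to stack the claims of an event in this order. Put $S_0(y):=0$, $S_i(y):=y_1+\dots+y_i$, and
\[
\kappa_y(v):=\kappa_i\quad\text{for }v\in[S_{i-1}(y),S_i(y)),\qquad
\pi_y(t):=\int_0^t(1+\kappa_y(v))\,\dd v\quad\text{for }t\le|y|.
\]

The insurer controls three things.
\begin{enumerate}
\item \underline{Reinsurance}. A \emph{treaty} is a Borel map $r:E\to\mathbb R_+^n$ with $r_i(y)\le y_i$, which gives the retained amounts. At time $t$ the insurer uses a treaty $s_t$ for the diffusion part and a treaty $r_t$ for the jumps. Insurer and reinsurer both use the expected value principle with loading $\kappa_i$ in Line $i$.
\item \underline{Dividends}. Line $i$ pays cumulative dividends $C_i$ and has a maximal rate $\overline c_i\in(0,\infty]$.
\item \underline{Capital injections}. Line $i$ receives the net cumulative amount $L_i$ from the other lines, and $\sum_iL_i=0$.
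\end{enumerate}
Let $W$ be an $n$-dimensional Brownian motion, and let $\Sigma(s)$ be the matrix with entries $\int s_is_j\,\dd\mu$. Starting from $X_i(0-)=x_i\ge0$, the reserves satisfy
\begin{align*}
\dd X_i(t)={}&\Big[\kappa_i\int s_{t,i}\,\dd\mu+(1+\kappa_i)\int r_{t,i}\,\dd\nu\Big]\dd t+\big(\Sigma(s_t)^{1/2}\dd W(t)\big)_i\\
&-\int r_{t,i}(y)\,N(\dd t,\dd y)-\dd C_i(t)+\dd L_i(t).
\end{align*}
The aggregate reserve $X:=\sum_iX_i$ starts from $x:=\sum_ix_i$ and has volatility $\sigma(s_t)$, where $\sigma(s)^2:=\int|s|^2\dd\mu$. The ruin time is $\tau:=\inf\{t\ge0:\min_iX_i(t)<0\}$.

\begin{definition}\label{def:adm}
A strategy $u$ consists of a filtered probability space carrying $W$ and $N$, and of controls $(s,r,C,L)$. It is \emph{admissible} if:
\begin{itemize}
\item[(i)] $s$ and $r$ are predictable, $C$ and $L$ are adapted and c\`adl\`ag, each $C_i$ is nondecreasing, and each $L_i$ has finite variation;
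\item[(ii)] $\dd C_i\le\overline c_i\,\dd t$ if $\overline c_i<\infty$, and a lump sum is paid at time $t$ only if $\min_iX_i(t)\ge0$;
\item[(iii)] (solvency constraint) $|r_t(y)|\le X(t-)$ for all $y\in E$ and $t\le\tau$.
\end{itemize}
\end{definition}

Given weights $a_i>0$ and a discount rate $\delta>0$, the value function is
\[
V(x_1,\dots,x_n):=\sup_{u\text{ admissible}}J(u),\qquad
J(u):=\mathbb E\sum_{i=1}^na_i\int_{[0,\tau]}e^{-\delta t}\,\dd C_i(t).
\]
We write $V^\circ$ for the supremum when (iii) is not imposed. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Either $\mu\ne0$, or $\int\kappa_y(0)\,\nu(\dd y)>\delta$.
\end{assumption}

\begin{remark}
The model of \citet{bd} has two independent lines and $\nu=0$. There, Assumption \ref{ass} holds and $V=V^\circ$. The CL model has $\mu=0$. For independent lines with claim intensities $\lambda_i$, the assumption then reads $\sum_i\lambda_i\kappa_i>\delta$.
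\end{remark}

\section{The Gain of Excess-of-Loss Reinsurance}\label{sec:gain}

For levels $\infty\ge d_1\ge\dots\ge d_n\ge0$, define the \emph{excess-of-loss treaty} $r^d$ by
\[
r^d_i(y):=y_i\wedge\big(d_i-S_{i-1}(y)\big)^+.
\]
For independent lines this is the pure excess-of-loss treaty $y_i\wedge d_i$. When one event hits several lines, the claims of the earlier lines count towards the retention levels of the later ones.

For a continuous concave function $f$ on $[0,\infty)$, $x>0$, $p\ge0$ and $q\in\mathbb R$, put
\begin{align*}
\Gc(p,q)&:=\sup_s\Big\{p\int\kappa\cdot s\,\dd\mu+\tfrac12q\,\sigma(s)^2\Big\},\\
\Jc_f(x,p)&:=\sup_{r:\,|r|\le x}\int\Big[p\sum_i(1+\kappa_i)r_i+f(x-|r|)-f(x)\Big]\dd\nu .
\end{align*}
Both quantities are nonnegative and convex in $p$, and $\Gc$ is continuous.

\begin{lemma}\label{lem:xl}
\begin{itemize}
\item[(i)] We have
\begin{align}
\Jc_f(x,p)&=\int\max_{0\le t\le|y|\wedge x}\big[p\,\pi_y(t)+f(x-t)-f(x)\big]\nu(\dd y)\label{eq:J1}\\
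&=\int\!\!\int_0^{|y|\wedge x}\big[(1+\kappa_y(v))p-f'(x-v)\big]^+\dd v\,\nu(\dd y).\label{eq:J2}
\end{align}
The supremum is attained by $r^d$ whenever $d_1\ge\dots\ge d_n$ and $d_i$ maximizes $(1+\kappa_i)pt+f(x-t)$ over $t\in[0,x]$. Such levels exist. If $f'(0+)=\infty$, then $|r^d|\le d_1<x$.
\item[(ii)] Let $p>0$, $q\le0$ and $z:=p/|q|\in(0,\infty]$. Then $\Gc(p,q)=p\,h(z)$, where
\[
h(z):=\int\!\!\int_0^{|y|}\big(\kappa_y(v)-v/z\big)^+\dd v\,\mu(\dd y),
\]
and the supremum is attained by $r^{\kappa z}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $|r(y)|=t$, then $\sum_i(1+\kappa_i)r_i(y)\le\pi_y(t)$, with equality when the lines are filled in the order $1,\dots,n$. The bracket in \eqref{eq:J1} vanishes at $t=0$, and its derivative is $(1+\kappa_y(t))p-f'(x-t)$. On $[S_{i-1},S_i)$ this derivative is nonnegative below $d_i$ and nonpositive above $d_i$. The treaty $r^d$ retains exactly the part of $[S_{i-1},S_i)$ below $d_i$. Since the levels are ordered, these parts form an interval starting at $0$. This proves both formulas and the optimality of $r^d$. The smallest maximizers are ordered because the $\kappa_i$ are, and $t=x$ is not a maximizer if $f'(0+)=\infty$. Part (ii) follows in the same way, with derivative $\kappa_y(t)p+qt$.
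\end{proof}

By \eqref{eq:J1}, $\Jc_f(x,p)$ is jointly continuous in $(f,x,p)$ for locally uniform convergence of $f$. If $\mu=0$, then $h=0$. If $\mu\ne0$, dominated convergence shows that $h$ is continuous on $(0,\infty]$ and $C^1$ on $(0,\infty)$, with
\begin{equation}\label{eq:h}
h(0+)=0,\qquad h'(z)=\frac{\sigma(r^{\kappa z})^2}{2z^2}>0,\qquad h'(0+)=\frac12\int\kappa_y(0)^2\,\mu(\dd y)\in(0,\infty).
\end{equation}

Let $a^*:=\max_ia_i$ and $a_0:=\max\{a_i:\overline c_i=\infty\}$, with $a_0:=0$ if all rates are bounded. Put
\[
D(p):=\sum_{i:\,a_i>a_0}\overline c_i\,(a_i-p)^+ .
\]
For $p\ge a_0$, this is the maximum of $a\cdot c-p|c|$ over the permitted dividend rates $c$. The HJB equation is
\begin{equation}\label{eq:hjb}
\max\big\{\Gc(g',g'')+\Jc_g(x,g')+D(g')-\delta g,\ a_0-g'\big\}=0,\qquad x>0,
\end{equation}
where $\Gc$ is omitted if $\mu=0$.

\begin{definition}
A \emph{regular solution} is a continuous concave function $g$ on $[0,\infty)$ that is $C^1$ on $(0,\infty)$, is $C^2$ there if $\mu\ne0$, solves \eqref{eq:hjb}, and satisfies $g(0)=0$, $g'>0$ and $g'(0+)=\infty$. For such a function we write
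\[
u_i:=\inf\{x:g'(x)\le a_i\},\qquad u_*:=\min_iu_i,\qquad b:=\inf\{x:g'(x)\le a_0\},
\]
and $R:=g'/|g''|\in(0,\infty]$ wherever $g''$ exists.
\end{definition}

\begin{definition}\label{def:strat}
A strategy is \emph{generated by} a regular solution $g$ if it has the following form.
\begin{itemize}
\item[(a)] When the aggregate reserve is $x$, the diffusion part is reinsured by $r^{\kappa R(x)}$. The jumps are reinsured by $r^d$, with ordered levels $d_i\in(0,x)$ that solve
\begin{equation}\label{eq:d}
g'(x-d_i)=(1+\kappa_i)\,g'(x).
\end{equation}
\item[(b)] A line with $a_i>a_0$ pays nothing when $X<u_i$ and pays at rate $\overline c_i$ when $X>u_i$. If $a_0>0$, one line with weight $a_0$ and unbounded rate pays $(x-b)^+$ at time $0$. Afterwards it pays only when $X=b$, and it keeps $X\le b$. The other lines never pay.
\item[(c)] At time $0$, and whenever some $X_i$ would fall to or below $X/(2n)$, transfers reset every reserve to $X/n$.
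\end{itemize}
\end{definition}

We write $d_i(x)$ for the solution of \eqref{eq:d} when it is unique. The next theorem is proved in Appendix \ref{app}.

\begin{theorem}[Verification theorem]\label{thm:ver}
Let $g$ be a regular solution.
\begin{itemize}
\item[(i)] Every admissible strategy satisfies $J(u)\le g(x)$.
\item[(ii)] For $x>0$ there is an admissible strategy $u^*$ generated by $g$ with $\tau=\infty$ almost surely and $J(u^*)=g(x)$.
\item[(iii)] For every $M>0$,
\[
g(x)\le V^\circ(x_1,\dots,x_n)\le g(x+M)+\frac{(1+\kappa_1)g'(M)}{\delta}\int(|y|-M)^+\,\nu(\dd y).
\]
\end{itemize}
\end{theorem}

In particular, if the jumps are bounded by $M$, removing the solvency constraint is worth at most $M$ units of initial capital.

\section{Arbitrary Dividend Rates}\label{sec:main}

In this section each $\overline c_i$ may be finite or infinite. Our main result is the following.

\begin{theorem}\label{thm:main}
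Under Assumption \ref{ass}, the following hold.
\begin{enumerate}
\item Equation \eqref{eq:hjb} has exactly one regular solution $g$, and $V(x_1,\dots,x_n)=g(x_1+\dots+x_n)$. The function $g$ is the locally uniform limit, as $\varepsilon\downarrow0$, of the fixed points of the contractions $T_\varepsilon$ in \eqref{eq:T}.
\item The threshold $u_i$ is positive and finite whenever $a_i\ge a_0$. The barrier $b$ is finite if and only if some dividend rate is unbounded.
\item For $x>0$, some strategy of the excess-of-loss, threshold and barrier form in Definition \ref{def:strat} is optimal among all admissible strategies. It never leads to ruin.
\end{enumerate}
\end{theorem}

Concavity alone does not tell us how the retention levels move with the reserve. That is governed by the convexity of $\log g'$.

\begin{theorem}\label{thm:mono}
On $(0,u_*)$ the function $g$ is $C^2$ with $g''<0$, the functions $R,d_1,\dots,d_n$ are strictly increasing, and
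\[
d_i(x)<R(x)\log(1+\kappa_i)<\kappa_iR(x).
\]
If a line of largest weight has an unbounded dividend rate, then $u_*=b$, so this holds at every reserve level below the barrier.
\end{theorem}

Thus, below $u_*$, a line that has stopped buying reinsurance does not resume as the reserve grows. Moreover, the retention level for jumps is strictly below the level $\kappa_iR$ given by the diffusion formula.

Without jumps, $g$ can be found by quadrature. Let $\alpha_1>\dots>\alpha_m$ be the distinct weights that are at least $a_0$, and put
\[
\overline C_0:=0,\qquad \overline C_j:=\sum_{i:\,a_i\ge\alpha_j}\overline c_i,\qquad \Phi(z):=h(z)+\delta z .
\]
Among the $\overline C_j$, only $\overline C_m$ can be infinite.

\begin{theorem}\label{thm:diff}
Suppose $\nu=0$. Put $z_0:=0$ and $z_m:=\Phi^{-1}(\overline C_m)\in(0,\infty]$. For $j=m-1,\dots,1$ there is a unique $z_j\in(\Phi^{-1}(\overline C_j),z_{j+1})$ with
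\[
\int_{z_j}^{z_{j+1}}\frac{h'(z)}{\Phi(z)-\overline C_j}\,\dd z=\log\frac{\alpha_j}{\alpha_{j+1}} .
\]
Let $v_0:=0$. The function $R$ and the threshold $v_j$ of the lines with weight $\alpha_j$ are given, for $0\le j<m$, by
\begin{equation}\label{eq:R}
x-v_j=\int_{z_j}^{R(x)}\frac{z\,h'(z)}{\Phi(z)-\overline C_j}\,\dd z\quad(v_j<x\le v_{j+1}),\qquad R(v_{j+1})=z_{j+1},
\end{equation}
and $R=z_m$ on $[v_m,\infty)$. In particular, $R$ is nondecreasing on $(0,\infty)$. Moreover,
\[
g(x)=\alpha_1\int_0^x\exp\Big(\int_w^{v_1}\frac{\dd v}{R(v)}\Big)\dd w .
\]
\end{theorem}

For two independent lines with maximal claims $M_i$, the reinsurance threshold of \citet{bd} is the point at which $R$ reaches $\max_iM_i/\kappa_i$. Their cases record whether this point exists and where it lies among the $v_j$. The recursion does not need this information.

\section{Bounded Dividend Rates}\label{sec:bdd}

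By Theorem \ref{thm:diff}, the retention levels in the diffusion model increase and then stay constant. Jumps change this behavior. Let
\[
\overline\nu(v):=\nu\Big(\Big\{y:\sum_{i:\,\kappa_i=\kappa_1}y_i>v\Big\}\Big)
\]
be the tail of the jumps in the lines with the largest loading.

\begin{theorem}\label{thm:osc}
Suppose that every $\overline c_i$ is finite, and that $\overline\nu$ is strictly decreasing and locally Lipschitz on $(0,\infty)$. Then $g$ is strictly concave, and none of $d_1,\dots,d_n$ is monotone on any half-line $(x_0,\infty)$. If $\mu\ne0$, the same is true of $R$.
\end{theorem}

The hypothesis covers exponential, gamma, lognormal and Lomax jumps, and it is unaffected by multiplying $\nu$ by a positive constant. Hence an arbitrarily rare stream of exponential claims in Line 1 destroys the monotonicity found by \citet{bd} for bounded rates. \citet{bdg} find non-monotone proportional retention caused by negative correlation. The effect here is different, since it already occurs for a single line.

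\section{Examples}\label{sec:ex}

\begin{example}[Exact solution at low reserves]
Take $\mu=0$ and independent lines with intensities $\lambda_i$ and claims of size at least $y_0>0$. For $\gamma\in(0,1)$ put $\theta_i:=1-(1+\kappa_i)^{-1/(1-\gamma)}$, and choose $\gamma$ so that
\[
\sum_i\lambda_i\big[(1+\kappa_i)\gamma\theta_i+(1-\theta_i)^\gamma-1\big]=\delta .
\]
This is possible because the left side tends to $0$ as $\gamma\downarrow0$ and to $\sum_i\lambda_i\kappa_i>\delta$ as $\gamma\uparrow1$. By Lemma \ref{lem:xl}, $f(x)=Kx^\gamma$ solves $\Jc_f(x,f')=\delta f$ on $(0,y_0]$.

Choose $K$ so that $f=g$ at $\bar x:=y_0\wedge u_*$. At a positive maximum of $g-f$ on $[0,\bar x]$ we would have $g'=f'$ and $\delta g=\Jc_g\le\Jc_f=\delta f$, which is impossible. A negative minimum is excluded in the same way. Hence $g(x)=Kx^\gamma$ and $d_i(x)=\theta_ix$ on $(0,\bar x]$. Unlike in the diffusion model, the retention levels are in general not proportional to the loadings.
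\end{example}

\begin{example}[The solvency constraint is needed]\label{ex:default}
Drop condition (iii) of Definition \ref{def:adm}. Take $\mu=0$, $\delta=1$, and two independent lines with $\kappa_i=a_i=1$ and $\overline c_i=\infty$. Each line has claims at rate $1$, of size $1$ or $14$ with equal probability. We show that for $x\in[3/4,1)$ a strategy with proportional reinsurance beats every excess-of-loss strategy.

Let $A:=30/(3-e^{-1/10})$. Define $f:=0$ on $(-\infty,0)$, $f(x):=Ae^{(x-1)/10}$ on $[0,1]$, and $f(x):=A+x-1$ on $[1,\infty)$, with the convention $f'(1):=1$. On $[0,\infty)$ we have $f>12$ and $1\le f'<3/2$. If both lines retain $t_1$ of a small claim and $t_2$ of a large one, the discounted generator applied to $f$ is
\[
H=2(t_1+t_2)f'(x)+f(x-t_1)+f(x-t_2)-3f(x).
\]
If the lines use different treaties, the generator is the average of two such expressions. An excess-of-loss treaty has $t_1=1\wedge d$ and $t_2=14\wedge d$, and there are three cases.
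\begin{itemize}
\item If $t_2\le x$, then $H\le(t_1+t_2)(2f'(x)-1)-f(x)$. This is below $4-12$ for $x<1$, and at most $1+x-f(x)<0$ for $x\ge1$.
\item If $t_2>x$ and $x<1$, then $t_1>x$ and $H\le30f'(x)-3f(x)=0$.
\item If $t_2>x\ge1$, then $H\le30+f(x-1)-3f(x)$. This bound vanishes at $x=1$ and is decreasing.
\end{itemize}
The reserve has finite variation, so the kink of $f$ does not contribute to the change-of-variables formula. As in Appendix \ref{app}, every excess-of-loss strategy therefore earns at most $f(x)$. Equality holds for the strategy with no reinsurance, a barrier at $1$, and transfers that keep $X_1=X_2$.

Now start from $x\in[3/4,1)$. Retain the proportion $X(t-)$ of every claim until a claim occurs or $X$ reaches $1$, and then switch to the barrier strategy. Before the switch, at reserve level $z\in[3/4,1)$, we have $(t_1,t_2)=(z,14z)$ and
\[
H=f(0)-3(1-z)f(z)\ge f(0)\big(1-\tfrac34e^{1/10}\big)>0 .
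\]
By Dynkin's formula this strategy earns strictly more than $f(x)$. It does so by collecting premiums for large claims that it could not pay.
\end{example}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Theorem \ref{thm:ver}, the main task is to construct a regular solution. For a triple $\alpha=(s,r,c)$ of two treaties and finite permitted dividend rates, put
\begin{align*}
\beta(\alpha)&:=\int\kappa\cdot s\,\dd\mu+\int\sum_i(1+\kappa_i)r_i\,\dd\nu-|c|,\\
\Lc^\alpha f(x)&:=\beta f'(x)+\tfrac12\sigma(s)^2f''(x)+\int[f(x-|r|)-f(x)]\,\dd\nu+a\cdot c-\delta f(x).
\end{align*}
Then $0\le\beta+|c|\le P:=\kappa_1\int|y|\dd\mu+(1+\kappa_1)\int|y|\dd\nu$. By the Cauchy--Schwarz inequality, $\int\kappa\cdot s\,\dd\mu\le Q\sigma(s)$ with $Q:=\kappa_1\mu(E)^{1/2}$.

\subsubsection*{Constructing a concave candidate}

For $\varepsilon>0$ and $x\ge0$, let $A_\varepsilon(x)$ be the set of triples with $|r|\le x$, $\varepsilon\sigma(s)\le x$, $x+\varepsilon\beta\ge0$ and $|c|\le\varepsilon^{-1/3}$. Put $\Lambda:=\lambda+\varepsilon^{-1}+\varepsilon^{-2}$ and
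\begin{equation}\label{eq:T}
T_\varepsilon f(x):=\frac1{\Lambda+\delta}\sup_{\alpha\in A_\varepsilon(x)}\Big\{a\cdot c+\frac{f(x+\varepsilon\beta)}{\varepsilon}+\frac{f(x+\varepsilon\sigma)+f(x-\varepsilon\sigma)}{2\varepsilon^2}+\int f(x-|r|)\,\dd\nu\Big\}.
\end{equation}

\begin{lemma}\label{lem:scheme}
The map $T_\varepsilon$ is a contraction on the set of bounded, nonnegative, nondecreasing, concave functions. Its fixed point $g_\varepsilon$ satisfies $g_\varepsilon\le\varphi$, and also $g_\varepsilon\le\chi$ if $a_0=0$, where
\[
\varphi(x):=a^*(x^\gamma/\gamma+x),\qquad \chi(x):=D(0)/\delta-\eta e^{-\theta x},
\]
and the constants $\gamma,\eta,\theta>0$ do not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
The map preserves order and has Lipschitz constant $\Lambda/(\Lambda+\delta)$ in the supremum norm. It preserves monotonicity because $A_\varepsilon(x)$ grows with $x$. Since $\beta$ and $|r|$ are linear in $\alpha$ and $\sigma$ is convex, the set of pairs $(x,\alpha)$ with $\alpha\in A_\varepsilon(x)$ is convex. For concave $f$, the function $f(x+v)+f(x-v)$ is concave in $(x,v)$ and nonincreasing in $v\in[0,x]$. The braces in \eqref{eq:T} are therefore concave in $(x,\alpha)$, and $T_\varepsilon f$ is concave.

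We next show that $\Lc^\alpha\varphi(x)\le0$ whenever $|r|\le x$, provided that $\gamma\le1/2$ is small. The dividend terms are nonpositive because $\varphi'\ge a^*$. For $x\ge1$ we get $\Lc^\alpha\varphi\le a^*(2P-\delta/\gamma)$. For $x\le1$ we use $\varphi'\le2a^*x^{\gamma-1}$, $\varphi''\le-a^*x^{\gamma-2}/2$ and $\varphi(x-t)-\varphi(x)\le-t\varphi'(x)$. Maximizing over $\sigma$ gives
\[
\Lc^\alpha\varphi\le a^*x^\gamma\,(4Q^2+2\kappa_1\lambda-\delta/\gamma).
\]
Both bounds are negative for small $\gamma$.

If $a_0=0$, choose $\theta$ with $(Q^2+\lambda\kappa_1^2+2\delta)/(2\theta)\le\sum_i\overline c_i$. Then choose $\eta$ so small that $\chi\ge0$ and $\chi'\le\min_ia_i$. Since $\chi''=-\theta\chi'$ and $\chi(x-t)-\chi(x)\le-(t+\theta t^2/2)\chi'(x)$, we obtain
\[
\Lc^\alpha\chi\le\chi'\Big(\frac{Q^2+\lambda\kappa_1^2}{2\theta}+\frac\delta\theta-\sum_i\overline c_i\Big)\le0 .
\]

Both $\varphi$ and $\chi$ are concave and have concave second derivatives. For these two functions, therefore, $f(x+\varepsilon\beta)-f(x)\le\varepsilon\beta f'(x)$ and $f(x+\varepsilon\sigma)+f(x-\varepsilon\sigma)-2f(x)\le\varepsilon^2\sigma^2f''(x)$. It follows that $T_\varepsilon\varphi\le\varphi$ and $T_\varepsilon\chi\le\chi$ on $(0,\infty)$. The same holds at $0$, where the constraints force $\sigma=|r|=|c|=\beta=0$. Iterating $T_\varepsilon$ from the zero function gives the bounds.
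\end{proof}

By concavity, $0\le g_\varepsilon(x+v)-g_\varepsilon(x)\le\varphi(v)$. Every sequence $\varepsilon\downarrow0$ thus has a subsequence along which $g_\varepsilon$ converges locally uniformly. Let $g$ be such a limit. It is continuous, concave and nondecreasing, with $g(0)=0$. Put $b:=\inf\{x:g'(x+)\le a_0\}$ and
\[
\Theta(x,p):=\delta g(x)-\Jc_g(x,p)-D(p),\qquad x>0,\ p\ge a_0 .
\]
This function is continuous, and it is concave in $p$.

\begin{lemma}\label{lem:visc}
\begin{itemize}
\item[(i)] If $\psi$ is a quadratic polynomial, $g-\psi$ has a local maximum at $x>0$, and $\psi'(x)>a_0$, then $\Gc(\psi'(x),\psi'')\ge\Theta(x,\psi'(x))$.
\item[(ii)] Almost everywhere, $g'\ge a_0$ and $\Gc(g',g'')\le\Theta(x,g')$. Equality holds in the latter almost everywhere on $(0,b)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By adding a small multiple of $(\cdot-x)^2$ to $\psi$ and using the continuity of $\Gc$, we may assume that the maximum is strict. Then $g_\varepsilon-\psi$ attains its maximum over a fixed neighborhood of $x$ at points $x_\varepsilon\to x$. On $A_\varepsilon(x_\varepsilon)$ the quantities $\varepsilon\beta$, $\varepsilon\beta^2$ and $\varepsilon\sigma$ tend to zero uniformly. In the equation $g_\varepsilon=T_\varepsilon g_\varepsilon$ at $x_\varepsilon$, bound the increments of $g_\varepsilon$ over the steps $\varepsilon\beta$ and $\pm\varepsilon\sigma$ by those of $\psi$. This gives
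\[
\delta g_\varepsilon(x_\varepsilon)\le\Gc(\psi'(x_\varepsilon),\psi'')+\Jc_{g_\varepsilon}(x_\varepsilon,\psi'(x_\varepsilon))+D(\psi'(x_\varepsilon))+o(1),
\]
and we pass to the limit.

(ii) At almost every $x$ the monotone function $g'(\cdot+)$ is differentiable, and $g$ has a second-order Taylor polynomial $\psi_0$ there. Let $\psi:=\psi_0-\xi(\cdot-x)^2$ with $\xi>0$, so that $g-\psi$ has a strict local minimum at $x$. Let $x_\varepsilon\to x$ be the corresponding minimizers of $g_\varepsilon-\psi$. A fixed triple $\alpha$ with $\sup|r|<x$ lies in $A_\varepsilon(x_\varepsilon)$ for small $\varepsilon$. The argument of (i) with the inequalities reversed, followed by $\xi\downarrow0$, gives $\Lc^\alpha g(x)\le0$. Scaling $r$ extends this to all triples with $|r|\le x$. Taking the supremum over $\alpha$ proves both inequalities. On $(0,b)$ the reverse inequality follows from (i) applied to $\psi_0+\xi(\cdot-x)^2$.
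\end{proof}

\subsubsection*{Behavior at zero and at infinity}

\begin{lemma}\label{lem:ends}
We have $g'(x+)>0$ for all $x$, and $g'(0+)=\infty$. If $a_0>0$, then $b<\infty$. If $a_0=0$, then $g'(x+)\to0$ and $g(x)\to D(0)/\delta$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Let $a_0>0$. Then $g'\ge a_0$ and $g(x)\ge a_0x$, while $\delta g\le Pg'(1+)+D(a_0)$ almost everywhere on $(1,b)$. Hence $b<\infty$.

Let $a_0=0$. Almost everywhere, $D(g')\le\delta g\le\delta\chi<D(0)$, so $g'>0$. Since $g$ is bounded, $g'\to0$, and the same inequalities give the limit of $g$.

Suppose that $p:=g'(0+)<\infty$. Then $\Gc(g',g'')+\Jc_g(x,g')\le\delta px$ almost everywhere. If $\mu\ne0$, then \eqref{eq:h} gives $R(x)=O(x)$ for almost all small $x$. So $-(\log g')'=1/R$ is not integrable at $0$. This is impossible, because $\log g'$ is monotone and bounded there.

If $\mu=0$, let $i(y)$ be the first line with $y_i>0$. Retain $y_{i(y)}\wedge x$ in that line and nothing in the others. Since $g'\le p$, we obtain
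\[
\int(y_{i(y)}\wedge x)\big[(1+\kappa_y(0))g'(x)-p\big]\nu(\dd y)\le\delta px .
\]
Dividing by $x$ and letting $x\downarrow0$ contradicts Assumption \ref{ass}.
\end{proof}

\subsubsection*{Establishing smoothness}

Fix $x_0>0$ and $p\in[g'(x_0+),g'(x_0-)]$. By Lemmas \ref{lem:xl} and \ref{lem:ends}, the value $\Jc_g(x_0,p)+D(p)$ is attained by a pair $(r,c)$ with $\sup|r|<x_0$. Put $\beta:=\beta(0,r,c)$. The same pair is feasible at all $x$ near $x_0$. Hence, for such $x$ and all $\tilde p\ge a_0$,
\begin{equation}\label{eq:freeze}
\Theta(x,\tilde p)\le F(x)-\beta\tilde p,\qquad F(x):=(\lambda+\delta)g(x)-\int g(x-|r|)\,\dd\nu-a\cdot c,
\end{equation}
with equality at $(x_0,p)$. The function $F$ is Lipschitz near $x_0$.

\begin{lemma}
If $\mu\ne0$, then $g\in C^2((0,\infty))$.
\end{lemma}

\begin{proof}
We first show that $\Theta(x_0,p)>0$ for all $x_0$ and $p$ as above. Otherwise, Lemma \ref{lem:visc}(ii) and \eqref{eq:freeze} give, for almost every $x$ near $x_0$,
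\[
g'(x)h(R(x))\le O(|x-x_0|)-\beta\,(g'(x)-p).
\]
On at least one side of $x_0$ we have $\beta(g'(x)-p)\ge0$. On that side $R(x)=O(|x-x_0|)$ by \eqref{eq:h}. So $1/R$ is not integrable near $x_0$, which is impossible as before.

Let $Z\subset(0,\infty)$ be a compact interval. The pairs $(x_0,p)$ with $x_0\in Z$ form a compact set, on which $\Theta$ has a positive minimum. On this set $\Gc(p,-K)=p\,h(p/K)\to0$ uniformly as $K\to\infty$. By Lemma \ref{lem:visc}(i), for large $K$ no quadratic with second derivative $-K$ touches $g$ from above in $Z$ with a slope greater than $a_0$.

This excludes a kink at $b$. It also shows that $g(x)+Kx^2/2$ is convex on $Z\cap(0,b)$, since a function that rises above one of its chords is touched from above by a line at an interior point. Thus $g'$ is locally Lipschitz on $(0,b)$.

The equation $h(R)=\Theta(x,g')/g'$ holds almost everywhere on $(0,b)$, and its right side is continuous and positive. So $g''$ has a continuous version, and $g\in C^2((0,b))$. If $b<\infty$, then $g$ is affine beyond $b$, and Lemma \ref{lem:visc}(ii) gives $\Theta(b,a_0)\ge a_0h(\infty)$. Therefore $R(b-)=\infty$, that is, $g''(b-)=0$.
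\end{proof}

\begin{lemma}
If $\mu=0$, then $g\in C^1((0,\infty))$.
\end{lemma}

\begin{proof}
Let $j(x):=g'(x-)-g'(x+)$, and suppose $j(x_0)>0$. By Lemma \ref{lem:visc}(ii) and continuity, $\Theta(x_0,\cdot)\ge0$ at both ends of $[g'(x_0+),g'(x_0-)]$. By Lemma \ref{lem:visc}(i), it is nonpositive inside. Being concave, it vanishes on the whole interval. For every interior $p$, \eqref{eq:freeze} then forces $\beta=0$.

If $g'(x_0-)>a^*$, take $p$ close to $g'(x_0-)$. Then $c=0$ and all levels in Lemma \ref{lem:xl} are positive, so $\beta>0$, a contradiction. Thus $g'(x_0-)\le a^*$ at every kink, and $\sup j\le a^*<\infty$.

Fix an interior $p$. Since $\beta=0$, Lemma \ref{lem:visc}(ii) and \eqref{eq:freeze} give $F\ge0=F(x_0)$ near $x_0$. Hence $F'(x_0+)\ge F'(x_0-)$, which reads
\[
(\lambda+\delta)\,j(x_0)\le\int j(x_0-|r|)\,\dd\nu\le\lambda\sup j .
\]
Taking the supremum over all kinks yields $\sup j=0$.
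\end{proof}

By continuity, the relations in Lemma \ref{lem:visc}(ii) now hold everywhere, so $g$ is a regular solution. Theorem \ref{thm:ver} identifies every regular solution with $V$. The solution is therefore unique, and the whole family $g_\varepsilon$ converges to it. Part 2 follows from Lemma \ref{lem:ends}, and part 3 from Theorem \ref{thm:ver}. \qed

\subsection{Proof of Theorem \ref{thm:mono}}

On $(0,u_*]$ the HJB equation is
\begin{equation}\label{eq:nodiv}
\delta g=g'h(R)+\Jc_g(x,g'),
\end{equation}
where terms containing $h$ are omitted if $\mu=0$. If $\nu=0$, then $h(R)=\delta g/g'$ is strictly increasing, so $R$ is finite and strictly increasing on $(0,u_*)$. In the next three steps we prove the same for $\nu\ne0$.

\subsubsection*{Excluding points of zero curvature}

We claim that, for $x_0\in(0,u_*)$ and $p:=g'(x_0)$,
\begin{equation}\label{eq:curv}
\liminf_{x\uparrow x_0}\frac{g'(x)-p}{x_0-x}>0 .
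\end{equation}
Suppose not. Let $f$ equal $g$ on $[0,x_0]$ and be affine with slope $p$ afterwards. Put
\[
\Gamma(x):=p\,h(\infty)+\Jc_f(x,p)-\delta f(x).
\]
If $\mu\ne0$, our supposition gives $g''(x_0)=0$. So in all cases $\Gamma(x_0)=0$ by \eqref{eq:nodiv}. For $x<x_0$, \eqref{eq:nodiv} gives $\Gamma(x)\ge-P(g'(x)-p)$.

The function $\Jc_f(x,p)+\lambda f(x)$ is concave in $x$, as the supremum over $r$ of a jointly concave function on a convex set. Thus $\Gamma$ has one-sided derivatives, and $\Gamma'(x_0+)\le\Gamma'(x_0-)\le0$. Since $\Gamma$ is concave on $[x_0,\infty)$, it is nonpositive there.

Let $\theta:=a^*/p<1$. Then $g'(u_*)=\theta p$ and $\theta f'\le g'$ on $(0,u_*)$, with strict inequality on $(0,x_0)$. Consequently,
\[
\delta g(u_*)\le\theta p\,h(\infty)+\Jc_g(u_*,\theta p)\le\theta\big[p\,h(\infty)+\Jc_f(u_*,p)\big]\le\delta\theta f(u_*)<\delta g(u_*).
\]
This contradiction proves \eqref{eq:curv}.

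\subsubsection*{Differentiating the equation}

By \eqref{eq:curv}, $g$ is strictly concave on $(0,u_*)$. For $x<u_*$ and $f=g$, the maximizer $t$ in \eqref{eq:J1} is therefore unique and continuous in $(x,p)$. Moreover, $x-t$ is locally bounded away from zero, uniformly in $y$. By the envelope theorem, $\Jc_g$ is $C^1$ on $(0,u_*)\times(0,\infty)$, with
\[
\partial_p\Jc_g=\int\pi_y(t)\,\dd\nu,\qquad\partial_x\Jc_g=\int[g'(x-t)-g'(x)]\,\dd\nu .
\]
Write $t_x(y)>0$ for the maximizer at $p=g'(x)$, and put $G_x(v):=g'(x-v)/g'(x)$.

If $\mu=0$, the implicit function theorem applied to \eqref{eq:nodiv} shows that $g'$ is $C^1$ on $(0,u_*)$. In all cases \eqref{eq:curv} now gives $g''<0$. If $\mu\ne0$, then \eqref{eq:nodiv} and \eqref{eq:h} show that $R$ is $C^1$. Differentiating \eqref{eq:nodiv} and dividing by $g'$, we find
\begin{equation}\label{eq:diffd}
\delta+\lambda=h'(R)R'-\frac{h(R)}R+\int\Big[G_x(t_x(y))-\frac{\pi_y(t_x(y))}{R(x)}\Big]\nu(\dd y).
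\end{equation}

\subsubsection*{Comparing the solution with its translates}

Fix $\eta\in(0,u_*)$, and put $\Psi(x):=\log g'(x+\eta)-\log g'(x)$ for $x\in(0,u_*-\eta)$. Then $\Psi(0+)=-\infty$. Suppose that $\Psi$ is not strictly increasing. Then, for some $\bar x$, the smallest maximizer $x_0$ of $\Psi$ on $(0,\bar x]$ satisfies $x_0<\bar x$. Put $x_1:=x_0+\eta$.

From $\Psi'(x_0)=0$ we get $R(x_1)=R(x_0)$. If $\mu\ne0$, then $\Psi''(x_0)\le0$ gives $R'(x_1)\le R'(x_0)$. Since $\Psi<\Psi(x_0)$ on $(0,x_0)$, we also have
\[
G_{x_1}(v)<G_{x_0}(v)\qquad(0<v<x_0).
\]
Hence $d_i(x_1)>d_i(x_0)$ for all $i$. Fix $y$, and put $t_0:=t_{x_0}(y)$ and $t_1:=t_{x_1}(y)$, so that $t_1\ge t_0$. If $t_1=t_0$, then $G_{x_1}(t_1)<G_{x_0}(t_0)$. If $t_1>t_0$, then $\pi_y(t_1)>\pi_y(t_0)$, and the first-order conditions for $t_1$ and $t_0$ give
\[
G_{x_1}(t_1)\le1+\kappa_y(t_1-)\le1+\kappa_y(t_0)\le G_{x_0}(t_0).
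\]
In both cases the integrand in \eqref{eq:diffd} is strictly smaller at $x_1$ than at $x_0$. The other terms are no larger. This contradicts \eqref{eq:diffd}, whose left side is constant.

Thus $\Psi$ is strictly increasing for every $\eta$. Since $\Psi'(x)=1/R(x)-1/R(x+\eta)$, the function $R$ is nondecreasing and is constant on no interval. So it is strictly increasing.

Finally, whether or not $\nu=0$, equation \eqref{eq:d} reads
\begin{equation}\label{eq:dR}
\int_{x-d_i(x)}^x\frac{\dd v}{R(v)}=\log(1+\kappa_i).
\end{equation}
The statements about $d_i$ follow because $1/R$ is strictly decreasing. \qed

\subsection{Proof of Theorem \ref{thm:diff}}

By \eqref{eq:h}, $h'(z)=O(z^{-2})$ at infinity and $zh'(z)/\Phi(z)$ is bounded near $0$. So the integrals in the statement converge. For $1\le j<m$, the integral defining $z_j$ increases continuously from $0$ to $\infty$ as its lower limit decreases from $z_{j+1}$ to $\Phi^{-1}(\overline C_j)$. Hence $z_j$ exists and is unique.

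Define $R$ and $v_j$ by \eqref{eq:R}, with $R=z_m$ beyond $v_m$, and put $p(x):=\alpha_1\exp(\int_x^{v_1}\dd v/R(v))$. The choice of the $z_j$ gives $p(v_j)=\alpha_j$. Also $p(0+)=\infty$, because $h'/\Phi$ is not integrable at $0$.

Let $f:=[p\,h(R)+D(p)]/\delta$. On $(v_j,v_{j+1})$ we have $p'=-p/R$, $D'(p)=-\overline C_j$ and $h'(R)R'=(\Phi(R)-\overline C_j)/R$. Therefore
\[
\delta f'=\frac pR\big[-h(R)+\Phi(R)-\overline C_j+\overline C_j\big]=\delta p .
\]
If $z_m<\infty$, the same computation applies beyond $v_m$, because $\Phi(z_m)=\overline C_m$. On $(0,v_1)$, the derivative of $\log(p\,h(R))$ with respect to $R$ is $\delta Rh'(R)/(h(R)\Phi(R))$. This is positive and not integrable at $0$, so $f(0+)=0$.

Hence $\int_0^xp(v)\,\dd v$ is a concave $C^2$ function that solves \eqref{eq:hjb} wherever $p>a_0$. If $z_m=\infty$, it is affine with slope $a_0$ beyond $v_m$, and there the first entry of \eqref{eq:hjb} equals $-\delta a_0(x-v_m)\le0$. It is thus a regular solution, and it equals $g$ by uniqueness. \qed

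\subsection{Proof of Theorem \ref{thm:osc}}

\subsubsection*{Changing variables}

Let $I(q):=\sup\{x:g'(x)\ge q\}$ for $q>0$, and put
\[
m_k(d):=\int\Big(d\wedge\sum_{i:\,1+\kappa_i>k}y_i\Big)\nu(\dd y),\qquad1<k<1+\kappa_1 .
\]
Each $m_k$ is nondecreasing and concave. For $k$ close to $1+\kappa_1$ we have $m_k(d)=\int_0^d\overline\nu(v)\,\dd v$, which is strictly concave. Write the positive part in \eqref{eq:J2} as the length of an interval and apply Fubini's theorem. For $p=g'(x)$ this gives
\[
\Jc_g(x,p)=p\int_1^{1+\kappa_1}m_k\big(x-I(kp)\big)\,\dd k .
\]
If $g'$ were constant on an interval, this expression would be strictly concave there, while \eqref{eq:hjb} would make it affine. So $g$ is strictly concave. By Lemma \ref{lem:ends}, $I=(g')^{-1}$ is a decreasing homeomorphism of $(0,\infty)$.

The same lemma gives $D(0)/\delta-g(I(p))=\int_0^p[I(q)-I(p)]\,\dd q$. Equation \eqref{eq:hjb} at $x=I(p)$, divided by $p$, therefore becomes
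\begin{equation}\label{eq:dual}
h(R(I(p)))+\int_1^{1+\kappa_1}m_k\big(I(p)-I(kp)\big)\dd k+\delta\int_0^1\big[I(kp)-I(p)\big]\dd k=\sum_j\overline c_j\Big(1\wedge\frac{a_j}p\Big).
\end{equation}
Fix $i$, and put $\varrho:=1+\kappa_i$ and $e(q):=I(q/\varrho)-I(q)>0$. Then $d_i(x)=e(\varrho g'(x))$. Subtract \eqref{eq:dual} at $p$ from \eqref{eq:dual} at $p/\varrho$. We obtain
\begin{equation}\label{eq:three}
B_1(p)+B_2(p)+B_3(p)=\omega(p):=\sum_j\overline c_j\Big[\Big(1\wedge\frac{\varrho a_j}p\Big)-\Big(1\wedge\frac{a_j}p\Big)\Big],
\end{equation}
where
\begin{align*}
B_1(p)&:=h(R(I(p/\varrho)))-h(R(I(p)))\qquad(B_1:=0\text{ if }\mu=0),\\
B_2(p)&:=\int_1^{1+\kappa_1}\big[m_k\big(I(p)-I(kp)+e(p)-e(kp)\big)-m_k\big(I(p)-I(kp)\big)\big]\dd k,\\
B_3(p)&:=\delta\int_0^1[e(kp)-e(p)]\,\dd k .
\end{align*}
Let $\underline a:=\min_ja_j$. The function $\omega$ vanishes on $(0,\underline a]$ and has a positive right derivative at $\underline a$.

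\subsubsection*{A monotone retention level is eventually constant}

Suppose that $d_i$ is monotone on a half-line, so that $e$ is monotone near $0$. If $\mu\ne0$, then
\[
R(I(p))=\lim_{q\uparrow p}\frac{I(q)-I(p)}{\log(p/q)} .
\]
It follows that $B_1,B_2,B_3\ge0$ for small $p$ if $e$ is nonincreasing, and $B_1,B_2,B_3\le0$ for small $p$ if $e$ is nondecreasing. Their sum is zero, so $B_3=0$. Thus $e$ equals a constant $e_0>0$ near $0$.

\subsubsection*{An eventually constant retention level is impossible}

Since $e(q)\to0$ as $q\to\infty$, there is a largest $q_1$ such that $e=e_0$ on $(0,q_1]$. Put $p_1:=q_1/(1+\kappa_1)$ and $w:=e_0-e$. We have $B_1=B_3=0$ on $(0,q_1]$ and $B_2=0$ on $(0,p_1]$. By \eqref{eq:three}, $p_1\le\underline a$.

For $p$ slightly larger than $p_1$ and $t:=(1+\kappa_1)p$, equation \eqref{eq:three} becomes
\begin{equation}\label{eq:volt}
\int_{q_1}^tK(t,q)\,w(q)\,\dd q=p\,\omega(p),\qquad K(t,q):=\int_0^1\overline\nu\big(\iota(t)-I(q)+\theta w(q)\big)\dd\theta,
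\end{equation}
where $\iota(t):=I(t/(1+\kappa_1))$. For $t$ and $q$ near $q_1$, the argument of $\overline\nu$ is near $I(p_1)-I(q_1)>0$. There $K$ is continuous, $K\ge K_0>0$, and $|K(t,q)-K(t',q)|\le K_1|\iota(t)-\iota(t')|$ for some constants $K_0,K_1$.

Since $w(q_1)=0$, the left side of \eqref{eq:volt} is $o(p-p_1)$. This rules out $p_1=\underline a$. Hence $p_1<\underline a$, and the left side vanishes for all $t$ in some interval $[q_1,q_2]$. For $t'<t$ in this interval, subtracting the two equations gives
\[
\Big|\int_{t'}^tK(t,q)w(q)\,\dd q\Big|\le K_1\big(\iota(t')-\iota(t)\big)\int_{q_1}^{q_2}|w|\,\dd q .
\]
Sum over a partition of $[q_1,q_2]$ and let its mesh tend to zero. By the continuity of $K$ and $w$,
\[
K_0\int_{q_1}^{q_2}|w|\,\dd q\le K_1\big(\iota(q_1)-\iota(q_2)\big)\int_{q_1}^{q_2}|w|\,\dd q .
\]
For $q_2$ close to $q_1$ this forces $w=0$ on $[q_1,q_2]$, contrary to the choice of $q_1$. So $d_i$ is monotone on no half-line.

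Finally, suppose that $\mu\ne0$ and that $R$ is monotone on a half-line. Identity \eqref{eq:dR} then holds for all $x$, and $x-d_i(x)=I(\varrho g'(x))\to\infty$. So $d_i$ would be monotone on a half-line, which we have just excluded. \qed

\section{Conclusion}\label{sec:concl}

Under a solvency constraint and Assumption \ref{ass}, excess-of-loss reinsurance with threshold and barrier dividends remains optimal for any number of dependent collaborating lines when claims include jumps. Retention levels increase until dividends start. With bounded dividend rates they can oscillate afterwards, which the diffusion approximation does not detect.

Some questions remain open. With jumps, we characterize the value function and approximate it, but we have no general closed form. Without the solvency constraint, we have a bound and a counterexample but do not identify the optimal strategy. Our proofs also rely on cheap reinsurance and free transfers, and it would be useful to remove either assumption.

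\appendix
\section{Proof of Theorem \ref{thm:ver}}\label{app}

We use $\beta$ and $P$ as defined in Section \ref{sec:proof}.

\medskip\noindent\textit{Parts (i) and (iii).} Fix $M>0$ and put $f(z):=g((z+M)^+)$. Transfers cancel in $X$, and $X\ge0$ before $\tau$. Apply It\^o's formula to
\[
Y(t):=e^{-\delta(t\wedge\tau)}f(X(t\wedge\tau))+\sum_ia_i\int_{[0,t\wedge\tau]}e^{-\delta v}\,\dd C_i(v).
\]
If $\mu=0$, then $X$ has finite variation and one derivative suffices. The stochastic integrals are martingales, because $f'\le g'(M)$ on $[0,\infty)$, $\sigma$ is bounded, and an event $y$ changes $f(X)$ by at most $g(|y|)$.

Since $f'\ge a_0$ on $[0,\infty)$, payments by lines with $a_i\le a_0$, including lump sums, do not increase $Y$. The other lines contribute at most $D(f')$ to the undiscounted drift. For an admissible strategy, \eqref{eq:hjb} at $X(t-)+M$ then shows that $Y$ is a supermartingale, and
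\begin{equation}\label{eq:super}
\mathbb E\,Y(T)\le g(x+M)
\end{equation}
for bounded stopping times $T$. As $f\ge0$, we get $J(u)\le g(x+M)$. Letting $M\downarrow0$ proves (i).

Now drop the solvency constraint. Let $z:=X(t-)+M$, and compare the treaty $r$ with $\tilde r:=r\min\{1,z/|r|\}$. Both give the same value of $f$ after a jump. Moreover, $|\tilde r|\le z$ and $|r|-|\tilde r|\le(|y|-M)^+$. The drift of $Y$ is therefore at most
\[
e^{-\delta t}(1+\kappa_1)g'(M)\int(|y|-M)^+\dd\nu .
\]
Integrating over $t$ gives the upper bound in (iii). The lower bound follows from (ii).

\medskip\noindent\textit{Part (ii).} If $a_0>0$, then $b<\infty$ by the first two lines of the proof of Lemma \ref{lem:ends}. Since $g(x)=g(b)+a_0(x-b)$ for $x>b$, we may assume $x\le b$. We first construct $X$ between jumps.

If $\mu\ne0$, use the smallest solutions of \eqref{eq:d}, and the rates $\overline c_i\mathbf 1_{\{X>u_i\}}$ for the lines with $a_i>a_0$. The drift is a bounded Borel function of the state, and the volatility is continuous and positive. A change of scale and time \citep[Section 5.5]{kash} gives a weak solution, reflected at $b$ if $b<\infty$, up to the time at which it approaches $0$. Let $B$ be its driving Brownian motion, and let $\xi$ be the unit vector $\Sigma^{1/2}(1,\dots,1)^\top/\sigma$. With an independent $n$-dimensional Brownian motion $W'$, set $\dd W:=\xi\,\dd B+(\mathrm{Id}-\xi\xi^\top)\dd W'$.

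If $\mu=0$, let $\mathcal A(z)$ be the set of pairs $(d,c)$ allowed by Definition \ref{def:strat} at a level $z\le b$. Here any rate in $[0,\overline c_i]$ is allowed at $z=u_i$ for a line with $a_i>a_0$, and the barrier line may use any rate in $[0,P]$ at $z=b$. These sets are nonempty, compact and convex, and they have a closed graph. The corresponding drifts form uniformly bounded compact intervals $\mathcal B(z)$ with a closed graph. If $b<\infty$, then $\min\mathcal B(b)\le0$, and we put $\mathcal B(z):=\{\min\mathcal B(b)\}$ for $z>b$.

A differential inclusion with a bounded, upper semicontinuous right side and nonempty compact convex values has an absolutely continuous solution \citep[Section 2.1]{ac}. Apply this to $\dot z\in\mathcal B(z)$. The drift is nonnegative below $u_*$ and nonpositive above $b$. So solutions exist for all time, stay away from $0$ and do not exceed $b$. Measurable selection provides a solution and controls $(d,c)$ that are Borel in time and in the starting point.

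In both cases, at an event $y$ we subtract $|r^d(y)|\le d_1<X(t-)$ and restart. This defines $X$ up to $\zeta:=\lim_k\zeta_k$, where $\zeta_k:=\inf\{t:X(t)\le1/k\}$. By Lemma \ref{lem:xl} the controls attain the suprema in \eqref{eq:hjb}, whose first entry vanishes up to and including $b$. Barrier payments are made only where $g'=a_0$. With $T:=t\wedge\zeta_k$, It\^o's formula gives
\begin{equation}\label{eq:mart}
g(x)=\mathbb E\sum_ia_i\int_{[0,T]}e^{-\delta v}\dd C_i(v)+\mathbb E\big[e^{-\delta T}g(X(T))\big].
\end{equation}
The derivation of \eqref{eq:super} involves only the aggregate reserve, so it applies here too. Subtracting \eqref{eq:mart} from it yields
\[
g(x+M)-g(x)\ge e^{-\delta t}\,\mathbb P(\zeta_k\le t)\,\big[g(M)-g(1/k)\big].
\]
Let $k\to\infty$, divide by $M$, and let $M\downarrow0$. Since $g'(0+)=\infty$ and $g'(x)<\infty$, we obtain $\mathbb P(\zeta\le t)=0$. Hence $X$ is bounded away from zero on bounded time intervals.

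Now add the transfers of Definition \ref{def:strat}(c). Between two consecutive transfers, one of the c\`adl\`ag processes $X_i-L_i-X/n$ must move by at least $X/(2n)$. So only finitely many transfers occur in bounded time. All reserves stay positive, the strategy is admissible, and $\tau=\infty$.

By Jensen's inequality, the last term of \eqref{eq:mart} is at most $g(1/k)+e^{-\delta t}g(x+Pt)$. Letting $k\to\infty$ and then $t\to\infty$ gives $J(u^*)=g(x)$. \qed

\end{document}
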